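\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,algorithm,algpseudocode,natbib,fullpage,hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\Pct}{\tilde{\mathsf{P}}^{\mathrm{ct}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\mh}{\mathrm{mh}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bz}{\bar z}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

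\title{Weights and Returns: Two-sided Variance Bounds \\ for Multiple-try Importance Tempering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Smith and Zhou bounded the asymptotic variance of informed importance tempering on discrete spaces by a continuous-time spectral gap, and left open the analysis of their multiple-try sampler.
We extend their bound to that sampler on general state spaces, and recover it with the same constant when whole neighborhoods are tried.
If the sum of the proposal weights has bounded relative variance, our upper and lower bounds agree up to a constant factor for every test function.
The bounds contain an unavoidable term for the importance weights: for some light-tailed targets, the central limit theorem fails for every number of tries.
A refreshment step removes this term and gives a guarantee relative to Metropolis--Hastings for every target.
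\end{abstract}

\section{Introduction}

\subsection{Variance of Importance Tempering Estimators}

Let $\pi$ be a probability distribution on a space $\cX$. Informed importance tempering (IIT) assigns a proposal weight to each neighbor of the current state, moves to a neighbor drawn according to these weights, and removes the resulting bias by importance sampling \citep{zr,zs}. From the states $X_i$ and their importance weights $W_i$, it estimates $\pi(f)=\int f\,\ud\pi$ by
\begin{equation}\label{eq:est}
\hat f_T=\frac{\sum_{i=1}^T f(X_i)W_i}{\sum_{i=1}^T W_i}.
\end{equation}

\citet{lsz} studied a family of such samplers on discrete spaces, called MH-IIT. It is indexed by a parameter $\rho$ that interpolates between a Metropolis--Hastings (M--H) algorithm ($\rho=0$) and IIT ($\rho=1$). For $\pi(f)=0$, parts (i) and (iii) of their Theorem~1 show that the asymptotic variance of $\sqrt T\hat f_T$ satisfies
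\begin{equation}\label{eq:lsz}
\sigma_1^2(f)\le\sigma_\rho^2(f)\le\sigma_1^2(f)+\gamma(f),
\qquad
\sigma_\rho^2(f)\le\frac{2\pi(f^2)}{\Gap(\Pct)}.
\end{equation}
Here $\gamma(f)$ is the variance that importance sampling would have with independent draws, and $\Pct$ is a continuous-time version of IIT.

The proof of \eqref{eq:lsz} requires $(X_i)$ to be a Markov chain and the law of $W_i$ to depend only on $X_i$. Both properties fail for multiple-try importance tempering (MT-IT), the principal algorithm of \citet{lsz}, which looks at only $m$ random candidates and can therefore be run on any space. The previous state is always one of the candidates, so the sampler tends to return to it, and the weights are correlated with the path. \citet[Section~6]{lsz} list the analysis of MT-IT and the choice of $m$ as open problems. The aim of this work is to extend \eqref{eq:lsz} to MT-IT.

\subsection{Paper Overview}

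Section~\ref{sec:alg} describes MT-IT with an optional step that redraws all candidates at rate $\eps\ge0$. The original algorithm is the case $\eps=0$.

Section~\ref{sec:main} contains the two main theorems, each of which reduces to the gap bound in \eqref{eq:lsz} when whole neighborhoods are tried. Theorem~\ref{th:1} places the variance between those of two explicit jump processes on $\cX$. For $\eps>0$ it needs no moment condition beyond a finite mean proposal weight, and it is an identity for $m=1$. Theorem~\ref{th:2} treats the original algorithm. It gives a general upper bound and, under a second moment condition, a two-sided estimate with one term for the returns and one for the importance weights. We also compare different numbers of tries.

Section~\ref{sec:ex} shows that the weight term cannot be removed. With square-root weighting and a Gaussian target, the central limit theorem for the original algorithm has a sharp threshold in $m$. With lighter tails it fails for every $m$, and any $\eps>0$ restores it.

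Section~\ref{sec:disc} discusses related work and limitations. The results rest on an exact variational formula for the variance, which is derived in Section~\ref{app:theory} of the Appendices. The remaining proofs are in Section~\ref{app:proofs}.

\subsection{User's Guide}

For independent tries and square-root weighting, our results suggest running Algorithm~\ref{alg} with $\eps=1/m$. This costs at most one additional evaluation of $\pi$ per iteration. The importance weights are then at most $m$, and every square-integrable function with finite asymptotic variance under M--H also has finite asymptotic variance under MT-IT.

Without refreshment, $m$ should be large enough to control the weight term $\gamma(f)$ defined in \eqref{eq:gamma}. Once this term is within a constant factor of its value for IIT, further tries improve the variance bound per evaluation of $\pi$ by at most a constant factor (Remark~\ref{rmk:m}).

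\section{Multiple-try Importance Tempering with Refreshment}\label{sec:alg}

\subsection{Algorithm}

Let $\cX$ be a standard Borel space, $q$ a Markov kernel on $\cX$, and $\alpha\colon\cX^2\to(0,\infty)$ a measurable weighting function. Put
\[
c(\ud x,\ud y)=\pi(\ud x)q(x,\ud y)\alpha(x,y),\qquad z(x)=\int\alpha(x,y)q(x,\ud y),\qquad \bz=\pi(z).
\]
We will require $c$ to be symmetric. The usual way to arrange this is a locally balanced weighting \citep{zanella}, that is,
\begin{equation}\label{eq:lb}
\alpha=h(t),\qquad t(x,y)=\frac{\pi(\ud y)q(y,\ud x)}{\pi(\ud x)q(x,\ud y)}\in(0,\infty),\qquad h(t)=t\,h(1/t).
\end{equation}

At state $x$, the candidates $\cS=(Y_1,\dots,Y_m)$ have an exchangeable law $Q(x,\cdot)$ with marginals $q(x,\cdot)$. The number $m\ge1$ may depend on $x$. Let $\eta\colon\cX\to[0,1]$ be a measurable function such that, under $Q(x,\cdot)$,
\begin{equation}\label{eq:eta}
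\Var\Big(\frac1m\sum_{i=1}^m\psi(Y_i)\Big)\le\eta(x)\Var(\psi(Y_1))\qquad\text{for all }\psi\in L^2(q(x,\cdot)).
\end{equation}
The choice $\eta\equiv1$ is always valid. We call the following two proposals \emph{standard}. For them we always use the stated $\eta$, which gives equality in \eqref{eq:eta}.
\begin{itemize}
\item[(I)] The candidates are independent, and $\eta=1/m$.
\item[(S)] The candidates are drawn uniformly without replacement from a set of $N=N(x)\ge2$ neighbors, and $\eta=(N-m)/\{m(N-1)\}$.
\end{itemize}

For $\xi=(x,\cS)$ with $\cS=(y_1,\dots,y_m)$, define
\[
a_0(\xi)=\eps,\qquad a_i(\xi)=\frac{\alpha(x,y_i)}{m}\quad(1\le i\le m),\qquad Z(\xi)=\sum_{i=0}^m a_i(\xi),
\]
and let $\lambda=\bz+\eps$. The sampler is given in Algorithm~\ref{alg}. For $\eps=0$ and constant $m$ it is the MT-IT algorithm of \citet{lsz}, and under (S) it is their random neighborhood sampler, RN-IIT. An additional index of constant weight was used earlier by \citet{jank} in a tempered Gibbs sampler.

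\begin{algorithm}
\caption{MT-IT with refreshment rate $\eps$.}\label{alg}
\begin{algorithmic}
\Require $Q$, $\alpha$, $\eps\ge0$, run length $T$, starting point $\xi_1=(X_1,\cS_1)$.
\For{$n=1,\dots,T$}
\State Record $W_n=1/Z(\xi_n)$, and pick $I\in\{0,\dots,m\}$ with probability $a_I(\xi_n)/Z(\xi_n)$.
\If{$I=0$}
\State Keep $X_{n+1}=X_n$ and draw $\cS_{n+1}\sim Q(X_n,\cdot)$.
\Else
\State Let $X_{n+1}$ be the $I$-th entry of $\cS_n$.
\State Draw $\cS_{n+1}\sim Q(X_{n+1},\cdot)$ given that a uniformly chosen entry equals $X_n$.
\EndIf
\EndFor
\Ensure The pairs $(X_n,W_n)$, $n\le T$.
\end{algorithmic}
\end{algorithm}

We also allow \emph{randomized weights}. This means that, given the chain $(\xi_n)$, the $W_n\ge0$ are independent, and the law of $W_n$ depends only on $\xi_n$ and has mean $1/Z(\xi_n)$ and variance at most $1/Z(\xi_n)^2$.

\begin{example}\label{ex:mhiit}
On a discrete space, use (S) with $m(x)=N(x)$, $\eps=0$ and $\alpha(x,y)=N(x)h(\pi(y)/\pi(x))$. Then $\eta\equiv0$ and $Z=z$, and Algorithm~\ref{alg} is IIT. By Lemma~4 of \citet{lsz}, the weights of MH-IIT have mean $1/Z$ and variance at most $1/Z^2$. So MH-IIT is a special case for every $\rho$.
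\end{example}

The following assumption is in force throughout.

\begin{assumption}\label{ass}
The measure $c$ is finite and symmetric, and any function with $F(x)=F(y)$ for $c$-a.e.\ $(x,y)$ is $\pi$-a.e.\ constant. If $\eps=0$, the proposal is standard and $m\ge2$.
\end{assumption}

\begin{lemma}\label{lm:rev}
The chain $(\xi_n)$ is reversible and ergodic with respect to
\[
\nu(\ud x,\ud\cS)=\lambda^{-1}Z(x,\cS)\,\pi(\ud x)Q(x,\ud\cS).
\]
\end{lemma}
\begin{proof}
The proof is in Section~\ref{app:proofs}.
\end{proof}

\subsection{Asymptotic Variances}

From now on the chain is started from $\nu$, and $f\in L^2(\pi)$ satisfies $\pi(f)=0$. Write $\E_x$ for expectation under $\cS\sim Q(x,\cdot)$, and define the weight term
\begin{equation}\label{eq:gamma}
\gamma(f)=\lambda\int f(x)^2\,\E_x[1/Z]\,\pi(\ud x).
\end{equation}
If $\gamma(f)<\infty$, let
\[
\sigma^2(f)=\lim_{T\to\infty}\frac1T\Var\Big(\lambda\sum_{n=1}^Tf(X_n)W_n\Big)\in[0,\infty],
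\qquad V(f)=\sigma^2_{\ex}(f)+\gamma(f),
\]
where $\sigma^2_\ex$ is the value of $\sigma^2$ for the exact weights $W_n=1/Z(\xi_n)$. If $\gamma(f)=\infty$, we set all three quantities to $\infty$. The chain $(\xi_n,W_n)$ is reversible and ergodic, and $\lambda T^{-1}\sum_n W_n\to1$. Hence $\sqrt T\hat f_T$ converges in law to $N(0,\sigma^2(f))$ whenever $\sigma^2(f)<\infty$, by the central limit theorem of \citet{kv}.

We compare $V$ with slowed-down versions of continuous-time IIT. For a symmetric function $r\colon\cX^2\to[1,\infty)$, define
\[
\cE_r(F)=\frac12\int\frac{\{F(x)-F(y)\}^2}{r(x,y)}\,c(\ud x,\ud y),\quad
v_r(f)=\sup_F\{4\pi(fF)-2\cE_r(F)\},\quad
\Gap(r)=\inf_F\frac{\cE_r(F)}{\Var_\pi(F)},
\]
where $F$ ranges over bounded functions, non-constant in the last expression. These are the Dirichlet form, asymptotic variance and spectral gap of the $\pi$-reversible process with jump rates $q(x,\ud y)\alpha(x,y)/r(x,y)$. The quantity $v_r$ is increasing in $r$, and $v_{Cr}=Cv_r$. The Cauchy--Schwarz inequality gives
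\begin{equation}\label{eq:gap}
v_r(f)\le 2\pi(f^2)/\Gap(r).
\end{equation}
The process $\Pct$ in \eqref{eq:lsz} has rates $q\alpha/\bz$, so on any space we put $\Gap(\Pct)=\Gap(1)/\bz$. Finally, for $\beta\colon\cX\to[0,\infty)$, let
\[
r[\beta](x,y)=1+\beta(x)\alpha(x,y)+\beta(y)\alpha(y,x).
\]

\section{Complexity Analysis of Algorithm~\ref{alg}}\label{sec:main}

\subsection{Theoretical Results}

An iteration evaluates $\pi$ at $m-1$ new points, or at $m$ new points if it is a refreshment. The complexity is therefore determined by the asymptotic variance.

\begin{theorem}\label{th:1}
Under Assumption~\ref{ass}, the following hold.
\begin{itemize}
\item[(i)] For any randomized weights, $\sigma^2_\ex(f)\le\sigma^2(f)\le V(f)$, and $\sigma^2(f)=V(f)$ for exponentially distributed weights. Moreover, $V(f)\ge\lambda v_1(f)$.
\item[(ii)] Suppose that $\eps>0$ or $\eta\equiv0$, and let $\beta=\eta/\eps$, with $0/0=0$. Then
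\[
V(f)+2\lambda\pi(\beta f^2)\le\lambda\,v_{r[\beta]}(f)\le\frac{2\lambda\,\pi(f^2)}{\Gap(r[\beta])}.
\]
\item[(iii)] Suppose that the proposal is standard. Let $\kappa=1-1/m$ under (I) and $\kappa=3/2$ under (S). For any $0\le\beta\le\eta/(\eps+\kappa z)$,
\[
V(f)+2\lambda\pi(\beta f^2)\ge\lambda\,v_{r[\beta]}(f).
\]
\end{itemize}
\end{theorem}
\begin{proof}
The proof is in Section~\ref{app:proofs}.
\end{proof}

\begin{remark}
In Example~\ref{ex:mhiit} we have $\beta=0$ and $\lambda=\bz$, so parts (i) and (ii) give exactly \eqref{eq:lsz}. At the other extreme, $m=1$ under (I), we have $\kappa=0$. The first inequality in (ii) is then an equality for every target and every $f$.
\end{remark}

The next corollary states the upper bound in familiar terms. We write $\sigma^2_\mh(f)$ for the asymptotic variance of the M--H algorithm with proposal $q$ and acceptance probability $1\wedge t$.

\begin{corollary}\label{cor:1}
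Let $\eps>0$ and $\eta\le\eta_*$ for a constant $\eta_*$.
\begin{itemize}
\item[(i)] If $\alpha\le1$, then
\[
\sigma^2(f)\le\Big(1+\frac{\eps}{\bz}\Big)\Big(1+\frac{2\eta_*}{\eps}\Big)\frac{2\pi(f^2)}{\Gap(\Pct)}.
\]
\item[(ii)] If \eqref{eq:lb} holds with $h(t)\ge1\wedge t$, where $h$ may be unbounded, then
\[
\sigma^2(f)\le(\bz+\eps)\Big(1+\frac{2\eta_*}{\eps}\Big)\{\sigma^2_\mh(f)+\pi(f^2)\}.
\]
\end{itemize}
\end{corollary}
\begin{proof}
The proof is in Section~\ref{app:proofs}.
\end{proof}

\begin{remark}
For a standard proposal with constant $m$, we can take $\eta_*=1/m$. With $\eps=m^{-1/2}$, the prefactor in (i) tends to one as $m\to\infty$. With $\eps=1/m$, the prefactor in (ii) is $3(\bz+1/m)$. For $h(t)=\sqrt t$, the Cauchy--Schwarz inequality gives $\bz\le1$, so this prefactor is at most $6$ for every target and proposal.
\end{remark}

\subsection{MT-IT without Refreshment}

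For the rest of this section, $\eps=0$. Let $\gamma_{\mathrm{iit}}(f)=\bz\,\pi(f^2/z)$ be the weight term of IIT. It is at most $\gamma(f)$ by Jensen's inequality. For a measurable truncation level $\tau\colon\cX\to(0,\infty)$, put $z_\tau(x)=\int\{\alpha(x,y)\wedge\tau(x)\}q(x,\ud y)$ and
\[
s(x,y)=\Big(1\vee\frac{\alpha(x,y)}{\tau(x)}\Big)\Big(1+\frac{6\eta(x)\tau(x)}{z_\tau(x)}\Big),\qquad r_\tau(x,y)=s(x,y)+s(y,x)-1.
\]
Also let $u(x,y)=f(x)\,\E_x[1/Z\mid Y_1=y]$. All these quantities are determined by the proposal at $x$ and $y$.

\begin{theorem}\label{th:2}
Let $\eps=0$.
\begin{itemize}
\item[(i)] If $\gamma(f)<\infty$, then for every $\tau$,
\[
\sqrt{V(f)}\le\sqrt{\bz\,v_{r_\tau}(f)}+\Big[4\{\gamma(f)-\gamma_{\mathrm{iit}}(f)\}+2\bz\int(s-1)u^2\,\ud c\Big]^{1/2}.
\]
\item[(ii)] Suppose that $\E_x[(Z/z(x)-1)^2]\le K<\infty$ for $\pi$-a.e.\ $x$. Then, for every $f$,
\[
\frac14\{\bz\,v_{r[\eta/z]}(f)+\gamma(f)\}\le V(f)\le80(1+K)\{\bz\,v_{r[\eta/z]}(f)+\gamma(f)\}.
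\]
\end{itemize}
\end{theorem}
\begin{proof}
The proof is in Section~\ref{app:proofs}.
\end{proof}

\begin{remark}
Both upper bounds become spectral gap bounds through \eqref{eq:gap}. In Example~\ref{ex:mhiit}, let $\tau(x)$ be the largest weight among the neighbors of $x$. Then $s=1$ on all edges and $\gamma=\gamma_{\mathrm{iit}}$, so part (i) again gives the gap bound in \eqref{eq:lsz}.

Under (I), part (ii) slows the edge $(x,y)$ by the factor
\[
1+\frac{\alpha(x,y)}{mz(x)}+\frac{\alpha(y,x)}{mz(y)}.
\]
This is the cost of returns. An edge that outweighs the other candidates at one of its endpoints is usually crossed again at once.
\end{remark}

\begin{corollary}\label{cor:2}
Let $\eps=0$, let $m$ be constant, and let \eqref{eq:lb} hold with $h(t)\ge1\wedge t$. Suppose that $\inf_x\int(1\wedge t(x,y))\,q(x,\ud y)>0$ and $\sigma^2_\mh(f)<\infty$. Then $V(f)<\infty$ if and only if $\gamma(f)<\infty$.
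\end{corollary}
\begin{proof}
The proof is in Section~\ref{app:proofs}.
\end{proof}

\subsection{Number of Tries}

We now fix $q$, $\alpha$ and one of the two standard proposals, and indicate a constant number of tries by a subscript.

\begin{proposition}\label{prop:m}
Let $\eps=0$ and $2\le k\le m$. Then $V_m(f)\le V_k(f)$, and
\[
(k-1)V_k(f)\le4(m-1)\{\sigma^2_{\ex,m}(f)+\gamma_k(f)\}.
\]
\end{proposition}
\begin{proof}
The proof is in Section~\ref{app:proofs}.
\end{proof}

\begin{remark}\label{rmk:m}
If $\gamma_k(f)\le B\gamma_{\mathrm{iit}}(f)$ for some $B\ge1$, then $(k-1)V_k(f)\le4B(m-1)V_m(f)$ for all $m\ge k$. On a serial machine, a large gain in $(m-1)V_m(f)$ from extra tries is thus possible only while the weight term is much larger than that of IIT.
\end{remark}

\section{An Example with Light-tailed Targets}\label{sec:ex}

Let $\cX=\R^p$ and $\pi(\ud x)\propto\exp(-\|x\|^\ell/2)\,\ud x$ with $\ell\ge2$. We use a constant number $m$ of independent tries from $q(x,\cdot)=N(x,\varsigma^2I_p)$, the balancing function $h(t)=\sqrt t$, and exact weights. The case $\ell=2$ is simulated in Section~2.2 of \citet{lsz}.

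\begin{proposition}\label{prop:ex}
Let $f$ be a non-constant polynomial with $\pi(f)=0$.
\begin{itemize}
\item[(i)] If $\eps>0$, then $V(f)<\infty$. The same is true for every centered $f\in L^2(\pi)$.
\item[(ii)] If $\eps=0$, $\ell=2$ and $m>3\varsigma^2/4$, then $V(f)<\infty$.
\item[(iii)] If $\eps=0$, and either $\ell>2$, or $\ell=2$ and $m<3\varsigma^2/4$, then the sequence $\sqrt T\hat f_T$ is not tight.
\end{itemize}
\end{proposition}
\begin{proof}
The proof is in Section~\ref{app:proofs}.
\end{proof}

\begin{remark}
Here the M--H chain has a spectral gap and $\alpha\ge1\wedge t$, so $\Gap(\Pct)>0$. Part (iii) therefore shows that no constant multiple of the gap bound in \eqref{eq:lsz} holds for the original MT-IT in general.

Nor does it help to apply the argument for \eqref{eq:lsz} to the chain $(\xi_n)$ itself. When $\eps=0$, its continuous-time version leaves the set $\{Z<\delta\}$ at rate at most $\delta/\bz$, and this set has positive probability for every $\delta>0$. Its spectral gap is thus zero, even in case (ii).
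\end{remark}

\section{Discussion}\label{sec:disc}

The closest earlier result is Theorem~1 of \citet{lsz}. The continuous-time approach behind it is due to \citet{zr} and \citet{zs}, and our comparison of exact and randomized weights in Theorem~\ref{th:1}(i) is the argument of \citet{lsz}. \citet{lvz} study the locally balanced jump process on general spaces and compare its gap with that of M--H. That process jumps at rate $z(x)$ according to the exact informed proposal, and our results quantify the loss from replacing both by $m$ tries. \citet{fv} compare importance sampling corrections with direct MCMC, and Corollary~\ref{cor:2} is similar in spirit to the jump chain criterion of \citet{dl}. Multiple-try samplers that leave $\pi$ invariant, and so need no weights, are analyzed by \citet{cpw} and \citet{pz}.

We do not claim refreshment as a new algorithmic idea. \citet{jank} uses random subsets of coordinates, together with an extra index at which auxiliary variables are updated, and \citet{truong} gives variance bounds for a related variable selection sampler. \citet{chen} switch between partial neighborhoods in a rejection-free chain. Our contribution is the variance theory.

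Several tools are borrowed. Lemma~\ref{lm:thomson} is Thomson's principle for electrical networks \citep{ds}, and \citet{neal} studied returns by passing to directed edges. Given $x$, the passage from the previous state to the next one is a step of iterated sampling importance resampling. For independent tries and bounded weights, the constant in the proof of Lemma~\ref{lm:poincare} is the one found for that kernel by \citet{alv}. \citet{lv} study the monotonicity of that kernel in $m$. Proposition~\ref{prop:m} parallels the pseudo-marginal results of \citet{stl}, a connection suggested by \citet{lsz}.

Some questions remain. Our lower bounds concern $V(f)$, and for exact weights they apply only after subtracting $\gamma(f)$. Part (ii) of Theorem~1 of \citet{lsz} provides one test function for which this difference is harmless, and we have not extended it. We have not optimized the constants in Theorem~\ref{th:2}. Proposition~\ref{prop:m} says when to stop adding tries, but it does not identify the best $m$.

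\newpage
\appendix
\numberwithin{theorem}{section}
\numberwithin{lemma}{section}
\numberwithin{equation}{section}
\begin{center}\LARGE Appendices\end{center}

\section{A Variational Theory for Multiple-try Importance Tempering}\label{app:theory}

We use the conventions $\inf\emptyset=\infty$ and $0\cdot\infty=0$. Statements about a fixed $x$ are meant for $\pi$-a.e.\ $x$. At such an $x$, we write $\int\psi\,\ud q$ for $\int\psi(x,y)q(x,\ud y)$, and $\psi_i$ for $\psi(x,Y_i)$.

\subsection{Edges and Flows}

Define a measure of total mass $\lambda$ on pairs $(\xi,i)$ by
\[
\Lambda(\ud x,\ud\cS,i)=\pi(\ud x)\Lambda_x(\ud\cS,i),\qquad\Lambda_x(\ud\cS,i)=Q(x,\ud\cS)\,a_i(x,\cS).
\]
Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the norm and inner product of $L^2(\Lambda)$. The \emph{edge} of $(\xi,i)$ is $e=(x,y_i)$ if $i\ge1$, and $e=(x,*)$ if $i=0$. Its reversal $\bar e$ is $(y_i,x)$ in the first case and $e$ in the second. By exchangeability, the image of $\Lambda$ under the edge map is $c+\eps\,\pi\otimes\delta_*$, which is invariant under reversal.

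One stationary step of Algorithm~\ref{alg} can now be written as
\begin{equation}\label{eq:step}
(\xi,I)\sim\Lambda/\lambda,\qquad(\xi',I')\mid(\xi,I)\sim\Lambda(\,\cdot\mid\bar e),
\end{equation}
where $e$ is the edge of $(\xi,I)$. The index $I'$ is the position of the previous state in $\xi'$, or $0$ after a refreshment. The two pairs in \eqref{eq:step} are conditionally independent given $e$, and their joint law is unchanged when they are swapped.

\begin{lemma}\label{lm:thomson}
Let $\omega$ be a finite symmetric measure on a product space $\mathcal Y^2$, and let $\chi$ be a finite signed measure on $\mathcal Y$. Write $\nabla F(y,y')=F(y)-F(y')$. Then
\[
\sup_{F\text{ bounded}}\Big\{4\chi(F)-\int(\nabla F)^2\ud\omega\Big\}=\inf_\phi\int\phi^2\,\ud\omega,
\]
where $\phi\in L^2(\omega)$ ranges over antisymmetric functions with $\int\phi(y,y')F(y)\,\ud\omega=\chi(F)$ for all bounded $F$.
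\end{lemma}
\begin{proof}
See Section~\ref{app:A-proofs}.
\end{proof}

We call $\theta\in L^2(c)$ a \emph{flow} if it is antisymmetric and $\int\alpha\theta\,\ud q=f(x)$ for $\pi$-a.e.\ $x$. Lemma~\ref{lm:thomson} with $\omega=c/r$, $\chi=f\pi$ and $\phi=r\theta$ gives
\begin{equation}\label{eq:flow}
v_r(f)=\inf\Big\{\int r\theta^2\,\ud c\colon\theta\text{ is a flow}\Big\}.
\end{equation}

\subsection{An Exact Formula for the Variance}

For $b\in L^2(\Lambda)$, let $\theta_b=\Lambda(b\mid e)$ be its conditional mean given the edge. We call $b$ \emph{admissible} if, almost everywhere,
\[
\sum_{i=0}^ma_i(\xi)\,b(\xi,i)=f(x)\qquad\text{and}\qquad\theta_b(\bar e)=-\theta_b(e).
\]
In that case $\theta_b$ vanishes on the edges $(x,*)$, and averaging the first condition over $\cS$ shows that $\theta_b$ is a flow.

\begin{theorem}\label{th:var}
$V(f)=\lambda\inf\{\|\theta_b\|^2+2\|b-\theta_b\|^2\colon b\text{ is admissible}\}$.
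\end{theorem}
\begin{proof}
See Section~\ref{app:A-proofs}.
\end{proof}

When $\eps=0$, we can eliminate $b$. For $\psi\in L^2(c)$, put
\[
A\psi=\frac{\sum_i\alpha_i\psi_i}{\sum_i\alpha_i},\qquad
D_x(\psi)=\E_x\Big[\frac1m\sum_{i=1}^m\alpha_i(\psi_i-A\psi)^2\Big],\qquad D(\psi)=\int D_x(\psi)\,\pi(\ud x).
\]
Thus $A\psi=\Lambda(\psi\mid\xi)$ and $D(\psi)=\|\psi-A\psi\|^2$. The pairwise formula for a weighted variance and exchangeability give
\begin{equation}\label{eq:pair}
D_x(\psi)=\E_x\Big[\min_{\zeta\in\R}\frac1m\sum_i\alpha_i(\psi_i-\zeta)^2\Big]=\frac{m-1}2\,\E_x\Big[\frac{\alpha_1\alpha_2(\psi_1-\psi_2)^2}{\sum_i\alpha_i}\Big].
\end{equation}

\begin{lemma}\label{lm:reduce}
Let $\eps=0$ and $G=\gamma(f)/\bz<\infty$. For antisymmetric $\theta\in L^2(c)$, define
\[
M(\theta)=\sup_{\psi\in L^2(c)}\{2\langle\theta-u,\psi\rangle-D(\psi)\},\qquad J(\theta)=2G+2M(\theta)-\|\theta\|^2.
\]
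Then $V(f)=\bz\inf_\theta J(\theta)$, and $J(\theta)\ge G+M(\theta)$.
\end{lemma}
\begin{proof}
See Section~\ref{app:A-proofs}.
\end{proof}

By scaling $\psi$, one sees that $M(\theta)$ is the least constant $M$ such that $\langle\theta-u,\psi\rangle^2\le M\,D(\psi)$ for all $\psi$. We bound it with the following inequality.

\begin{lemma}\label{lm:poincare}
For a standard proposal with $m\ge2$, any $\tau>0$ and any $\psi\in L^2(c)$,
\[
\min_{\zeta\in\R}\int(\alpha\wedge\tau)(\psi-\zeta)^2\,\ud q\le\Big(1+\frac{6\eta\tau}{z_\tau}\Big)D_x(\psi).
\]
\end{lemma}
\begin{proof}
See Section~\ref{app:A-proofs}.
\end{proof}

\subsection{Proofs}\label{app:A-proofs}

\begin{proof}[Proof of Lemma~\ref{lm:thomson}]
An antisymmetric $\phi$ is feasible exactly when $\int\phi\nabla F\,\ud\omega=2\chi(F)$ for all bounded $F$. In that case
\[
4\chi(F)-\int(\nabla F)^2\ud\omega=\int\{2\phi\nabla F-(\nabla F)^2\}\ud\omega\le\int\phi^2\ud\omega.
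\]
Conversely, suppose that the supremum is finite. Then $\nabla F\mapsto2\chi(F)$ is a well-defined linear functional on a subspace of $L^2(\omega)$, and its squared norm equals the supremum. Its Riesz representative in the closure of that subspace is antisymmetric and feasible, and gives equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:var}]
An admissible $b$ satisfies $\Lambda(b\mid\xi)=f/Z$, so $\|b\|^2\ge\gamma(f)/\lambda$. Hence both sides are infinite if $\gamma(f)=\infty$.

Assume $\gamma(f)<\infty$ and put $g=\lambda f/Z$, so that $\nu(g)=0$ and $\nu(g^2)=\gamma(f)$. Let $\sP$ be the kernel of $(\xi_n)$ and $\mu_g$ the spectral measure of $g$. As for any reversible chain, the spectral theorem gives \citep{kv}
\begin{equation}\label{eq:kv}
\sigma^2_\ex(f)+\nu(g^2)=\int\frac{2\,\mu_g(\ud w)}{1-w}=\sup_{F\in L^2(\nu)}\big\{4\nu(gF)-\E[\{F(\xi)-F(\xi')\}^2]\big\}.
\end{equation}
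Bounded $F$ suffice by density. By Lemma~\ref{lm:thomson}, $V(f)$ is therefore the infimum of $\E[\phi^2]$ over antisymmetric $\phi(\xi,\xi')$ with $\E[\phi\mid\xi]=g$.

Let $b$ be admissible and put $d=b-\theta_b$. On the probability space \eqref{eq:step}, define
\[
\Phi=\theta_b(e)+d(\xi,I)-d(\xi',I').
\]
Given $e$, the last two terms are independent and centered. Hence
\begin{equation}\label{eq:Phi}
\E[\Phi^2]=\frac{\|\theta_b\|^2+2\|d\|^2}{\lambda},\qquad\E[\Phi\mid\xi,I]=b(\xi,I),\qquad\E[\Phi\mid\xi',I']=-b(\xi',I').
\end{equation}
Also, $\Phi$ changes sign under the swap. So $\phi=\lambda\E[\Phi\mid\xi,\xi']$ is feasible, and $V(f)\le\lambda^2\E[\Phi^2]$. This proves one inequality.

Conversely, let $\phi$ be feasible and put $b=\E[\phi\mid\xi,I]/\lambda$. By the swap symmetry, $\theta_b=\E[\phi\mid e]/\lambda$ is antisymmetric and $\E[\phi\mid\xi',I']=-\lambda b(\xi',I')$. In particular, $b$ is admissible. Construct $\Phi$ from this $b$. By \eqref{eq:Phi}, $\phi-\lambda\Phi$ is orthogonal to all square-integrable functions of $(\xi,I)$ and to all those of $(\xi',I')$. It is thus orthogonal to $\Phi$, and $\E[\phi^2]\ge\lambda^2\E[\Phi^2]$.
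\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:reduce}]
Note that $u=\Lambda(f/Z\mid e)$ and $G=\|f/Z\|^2$. A function $b$ is admissible with $\theta_b=\theta$ exactly when $b=f/Z+b^\circ$, where $\Lambda(b^\circ\mid\xi)=0$ and
\[
\langle b^\circ,\psi-A\psi\rangle=\langle\theta-u,\psi\rangle\qquad\text{for all }\psi\in L^2(c).
\]
Any such $b^\circ$ has $\|b^\circ\|^2\ge M(\theta)$. If $M(\theta)<\infty$, the Riesz theorem gives a solution with $\|b^\circ\|^2=M(\theta)$ in the closure of $\{\psi-A\psi\}$. Every element of this closure has conditional mean zero given $\xi$.

So the least value of $\|b\|^2$ is $G+M(\theta)$, and it is at least $\|\theta\|^2$ by Jensen's inequality. Since $\|\theta\|^2+2\|b-\theta\|^2=2\|b\|^2-\|\theta\|^2$, both claims follow from Theorem~\ref{th:var}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:poincare}]
Put $\tilde\alpha=\alpha\wedge\tau$, and denote the minimum by $H$. By the middle expression in \eqref{eq:pair}, $D_x(\psi)$ does not increase when $\alpha$ is replaced by $\tilde\alpha$. Under (S) with $m=N$, this already gives $H\le D_x(\psi)$. In general, \eqref{eq:pair} and Jensen's inequality give
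\[
D_x(\psi)\ge\frac{m-1}2\,\E_x\Big[\frac{\tilde\alpha_1\tilde\alpha_2(\psi_1-\psi_2)^2}{\E_x[\sum_i\tilde\alpha_i\mid Y_1,Y_2]}\Big].
\]
Under (I), the denominator is at most $2\tau+(m-2)z_\tau$, and the numerator has mean $2z_\tau H$. Hence
\[
H\le\frac{m-2+2\tau/z_\tau}{m-1}D_x(\psi)\le\Big(1+\frac{4\eta\tau}{z_\tau}\Big)D_x(\psi).
\]
Under (S) with $m<N$, we have $N\ge3$. The denominator is
\[
\frac{(N-m)(\tilde\alpha_1+\tilde\alpha_2)+(m-2)Nz_\tau}{N-2}\le\frac{2(N-m)\tau+(m-2)Nz_\tau}{N-2},
\]
and the numerator has mean $2z_\tau HN/(N-1)$. Hence
\[
H\le\Big\{\frac{(N-1)(m-2)}{(N-2)(m-1)}+\frac{2\eta\tau}{z_\tau}\cdot\frac{m}{m-1}\cdot\frac{(N-1)^2}{N(N-2)}\Big\}D_x(\psi)\le\Big(1+\frac{16\eta\tau}{3z_\tau}\Big)D_x(\psi).\qedhere
\]
\end{proof}

\section{Proofs for the Main Text}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lm:rev}]
Reversibility follows from the swap symmetry of \eqref{eq:step}. Let $F$ be bounded with $F(\xi)=F(\xi')$ almost surely. These two variables are conditionally independent given $e$. So $F(\xi)=\psi(e)$ almost surely for some $\psi$, and $\psi(e)=\psi(\bar e)$.

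It follows that $F(x,\cS)=\psi(x,y_i)$ for every $i\ge1$, almost everywhere. If $\eps>0$, then also $F(x,\cS)=\psi(x,*)$. If $\eps=0$, then $\psi(x,Y_1)=\psi(x,Y_2)$ almost surely, which for a standard proposal forces $\psi(x,\cdot)$ to be constant. In both cases $F$ depends only on $x$, and $F(x)=F(y)$ for $c$-a.e.\ $(x,y)$. By Assumption~\ref{ass}, $F$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
For part (i), we may assume $\gamma(f)<\infty$. Conditioning on the chain gives
\[
\sigma^2(f)=\sigma^2_\ex(f)+\lambda^2\E[f(X_1)^2\Var(W_1\mid\xi_1)].
\]
The last term lies in $[0,\gamma(f)]$, and it equals $\gamma(f)$ for exponential weights. The bound $V(f)\ge\lambda v_1(f)$ follows from Theorem~\ref{th:var} and \eqref{eq:flow}, since $\theta_b$ is a flow.

For the other two parts, let $\theta$ be a flow and put $j=\alpha\theta$. Then $j(x,\cdot)$ has mean $f(x)$ under $q(x,\cdot)$. Denote its variance by $\Var_q(j)$. By the symmetry of $c$ and of $\theta^2$,
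\begin{equation}\label{eq:energy}
\int r[\beta]\theta^2\,\ud c=\|\theta\|^2+2\pi(\beta\Var_q(j))+2\pi(\beta f^2).
\end{equation}

For part (ii), take a flow for which \eqref{eq:energy} is finite, and define
\[
b(\xi,i)=\theta(x,y_i)\quad(i\ge1),\qquad b(\xi,0)=\frac1\eps\Big\{f(x)-\frac1m\sum_{i=1}^mj(x,y_i)\Big\}.
\]
Where $\eta(x)=0$, the expression in braces vanishes almost surely, by \eqref{eq:eta} applied to truncations of $j$. There we set $b(\xi,0)=0$. We have $\sum_ia_ib(\xi,i)=f(x)$ and $\E_x[b(\xi,0)]=0$. Extending $\theta$ by $\theta(x,*)=0$, we obtain from \eqref{eq:eta} that
\[
\|b-\theta\|^2=\eps\int\E_x[b(\xi,0)^2]\,\pi(\ud x)\le\pi(\beta\Var_q(j))<\infty.
\]
So $b$ is admissible with $\theta_b=\theta$. Theorem~\ref{th:var} and \eqref{eq:energy} now give $V(f)+2\lambda\pi(\beta f^2)\le\lambda\int r[\beta]\theta^2\,\ud c$. Part (ii) follows from \eqref{eq:flow} and \eqref{eq:gap}.

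For part (iii), let $b$ be admissible, and put $\theta=\theta_b$ and $d=b-\theta$. Fix $x$ with $\eta(x)>0$. Let $\psi$ be a bounded function on $\cX$ with $\int\psi\,\ud q=0$ and $\int\psi^2\ud q\le1$, and put $\bar\psi=m^{-1}\sum_i\psi(Y_i)$. We claim that
\begin{equation}\label{eq:test}
\E_x[\bar\psi\mid Y_1]=\eta\,\psi(Y_1),\qquad\E_x[\bar\psi^2]\le\eta,\qquad\Var(\bar\psi\mid Y_1)\le\kappa\eta.
\end{equation}
Only the last bound under (S) is not immediate. The conditional variance is zero if $m\in\{1,N\}$. Otherwise $N\ge3$, and the other $m-1$ values are drawn without replacement from $N-1$ values with variance at most $N/(N-1)$. Thus
\[
\Var(\bar\psi\mid Y_1)\le\frac{(m-1)(N-m)}{m^2(N-2)}\cdot\frac N{N-1}=\eta\,\frac{(m-1)N}{m(N-2)}\le\frac{\eta N}{N-1}\le\frac{3\eta}2.
\]

Admissibility gives $\sum_ia_id(\xi,i)=f(x)-m^{-1}\sum_ij_i$. Multiplying by $\bar\psi$ and using \eqref{eq:test}, we find that
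\[
\Lambda_x(d\,\bar\psi)=-\eta\int j\psi\,\ud q.
\]
Since $d$ is centered given $e$, we may replace $\bar\psi$ on the left by $\bar\psi-\Lambda_x(\bar\psi\mid e)$. By \eqref{eq:test}, the squared $L^2(\Lambda_x)$ norm of this function is at most $\eta(\eps+\kappa z)$. The Cauchy--Schwarz inequality and a supremum over $\psi$ yield
\[
\Lambda_x(d^2)\ge\frac{\eta}{\eps+\kappa z}\Var_q(j)\ge\beta\Var_q(j).
\]
This holds trivially where $\eta(x)=0$. By \eqref{eq:energy} and \eqref{eq:flow}, $\|\theta\|^2+2\|d\|^2+2\pi(\beta f^2)\ge v_{r[\beta]}(f)$. Theorem~\ref{th:var} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:1}]
Let $\beta=\eta/\eps$ and $C=1+2\eta_*/\eps$. If $\alpha\le1$, then $r[\beta]\le C$, so $\Gap(r[\beta])\ge\bz\,\Gap(\Pct)/C$. Part (i) follows from Theorem~\ref{th:1}.

For part (ii), the function $r_\mh=\alpha/(1\wedge t)\ge1$ is symmetric, and $\cE_{r_\mh}$ is the Dirichlet form of the M--H chain. The identity \eqref{eq:kv} for that chain reads
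\begin{equation}\label{eq:mh}
v_{r_\mh}(f)=\sigma^2_\mh(f)+\pi(f^2).
\end{equation}
Since $\alpha(y,x)=\alpha(x,y)/t(x,y)$, we have $r_\mh(x,y)=\alpha(x,y)\vee\alpha(y,x)$. Hence $r[\beta]\le Cr_\mh$, and Theorem~\ref{th:1} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}]
Let $U(x,y)=\E_x[1/Z\mid Y_1=y]$, so that $u=fU$. Exchangeability, Jensen's inequality and the bound $\alpha U\le m$ give
\begin{equation}\label{eq:U}
\int\alpha U\,\ud q=1,\qquad\int\alpha U^2\,\ud q\le\E_x[1/Z],\qquad\int\alpha^2U^2\,\ud q\le m.
\end{equation}

For part (i), let $\theta$ be a flow. Then $\int\alpha(\theta-u)\,\ud q=0$, so $\int\alpha(\theta-u)\psi\,\ud q$ is unchanged when a constant is subtracted from $\psi$. By the Cauchy--Schwarz inequality and Lemma~\ref{lm:poincare},
\[
\Big\{\int\alpha(\theta-u)\psi\,\ud q\Big\}^2\le\int\frac{\alpha^2(\theta-u)^2}{\alpha\wedge\tau}\ud q\cdot\min_\zeta\int(\alpha\wedge\tau)(\psi-\zeta)^2\ud q\le D_x(\psi)\int\alpha s(\theta-u)^2\ud q.
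\]
Write $\|\psi\|_*^2=\int(s-1)\psi^2\,\ud c$. Taking square roots, integrating over $x$ and applying the Cauchy--Schwarz inequality again, we get
\[
M(\theta)\le\|\theta-u\|^2+\|\theta-u\|_*^2.
\]

Put $\bar u=f/z$ and $\Delta=G-\|\bar u\|^2=\{\gamma(f)-\gamma_{\mathrm{iit}}(f)\}/\bz$. Both $\theta-\bar u$ and $u-\bar u$ are orthogonal to $\bar u$, and $\|u\|^2\le G$. Thus $\|u-\bar u\|^2\le\Delta$, and
\begin{align*}
2G+2\|\theta-u\|^2-\|\theta\|^2&\le2\|\bar u\|^2+2\Delta+2\big(\|\theta-\bar u\|+\sqrt\Delta\big)^2-\|\theta\|^2\\
&=\|\theta\|^2+4\sqrt\Delta\,\|\theta-\bar u\|+4\Delta\le\big(\|\theta\|+2\sqrt\Delta\big)^2.
\end{align*}
Therefore $J(\theta)\le(\|\theta\|+2\sqrt\Delta)^2+2(\|\theta\|_*+\|u\|_*)^2$. The triangle inequality in $\R^2$ gives
\[
\sqrt{J(\theta)}\le\big(\|\theta\|^2+2\|\theta\|_*^2\big)^{1/2}+\big(4\Delta+2\|u\|_*^2\big)^{1/2}.
\]
By symmetry, $\|\theta\|^2+2\|\theta\|_*^2=\int r_\tau\theta^2\,\ud c$. Part (i) follows from Lemma~\ref{lm:reduce} and \eqref{eq:flow}.

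For part (ii), we may assume $\gamma(f)<\infty$. Write $v=\bz\,v_{r[\eta/z]}(f)$. Where $\eta(x)=0$, let $\tau(x)$ be the largest weight among the neighbors of $x$, so that $s=1$. Elsewhere, let $\tau=(1+K)z/\eta$. The hypothesis says that $\eta(\int\alpha^2\ud q-z^2)\le Kz^2$, so $\int\alpha^2\ud q\le\tau z$. Since $(\alpha-\tau)_+\le\alpha^2/(4\tau)$, we get $z_\tau\ge3z/4$. With $C=9(1+K)$, it follows that, $c$-a.e.,
\[
s\le C(1+\eta\alpha/z),\qquad r_\tau\le2C\,r[\eta/z].
\]
By \eqref{eq:U} and $\eta m\le1$, we have $\bz\int su^2\,\ud c\le C\{\gamma(f)+\gamma_{\mathrm{iit}}(f)\}\le2C\gamma(f)$. Part (i) now gives
\[
V(f)\le4Cv+(8+8C)\gamma(f)\le80(1+K)\{v+\gamma(f)\}.
\]

For the lower bound, apply Theorem~\ref{th:1}(iii) with $\beta=2\eta/(3z)$. We have $r[\beta]\ge\frac23r[\eta/z]$. Since $\eta\le1/2$, we also have $2\bz\,\pi(\beta f^2)\le\frac23\gamma_{\mathrm{iit}}(f)\le\frac23V(f)$. Hence $v\le\frac52V(f)$, and adding $\gamma(f)\le V(f)$ finishes the proof.
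\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:2}]
Necessity is clear from $V\ge\gamma$. For sufficiency, take $\tau\equiv1$ in Theorem~\ref{th:2}(i). Then $z_\tau\ge\int(1\wedge t)\,\ud q$ is bounded away from zero, so $s\le C(1\vee\alpha)$ for some constant $C$. Hence $r_\tau\le2Cr_\mh$, and $v_{r_\tau}(f)<\infty$ by \eqref{eq:mh}. By \eqref{eq:U}, $\bz\int su^2\,\ud c\le C\{\gamma(f)+m\bz\,\pi(f^2)\}<\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:m}]
We may assume $\gamma_k(f)<\infty$. Take the $k$ candidates to be the first $k$ of the $m$ candidates, and let $\E$ denote integration against $\pi(\ud x)Q_m(x,\ud\cS)$. Since $Z_m$ is the average of $Z_k$ over permutations of the candidates, $G_m\le G_k$ by convexity.

For $\psi\in L^2(c)$, put $B=A_k\psi-A_m\psi$. By exchangeability,
\begin{align*}
D_m(\psi)&=\E\Big[\frac1k\sum_{i\le k}\alpha_i(\psi_i-A_m\psi)^2\Big]=D_k(\psi)+\E[Z_kB^2],\\
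\E\Big[\frac f{Z_m}Z_kB\Big]&=\E\Big[\frac f{Z_m}\cdot\frac1m\sum_{i\le m}\alpha_i(\psi_i-A_m\psi)\Big]=0,\\
\E\Big[Z_k\Big(\frac f{Z_k}-\frac f{Z_m}\Big)^2\Big]&=G_k-2G_m+G_m=G_k-G_m.
\end{align*}
Hence $\langle u_k-u_m,\psi\rangle=\E[fB]=\E[Z_kB(f/Z_k-f/Z_m)]$, and
\begin{equation}\label{eq:km}
\langle u_k-u_m,\psi\rangle^2\le(G_k-G_m)\{D_m(\psi)-D_k(\psi)\}.
\end{equation}
This implies $2\langle u_k-u_m,\psi\rangle-\{D_m(\psi)-D_k(\psi)\}\le G_k-G_m$, and so $G_m+M_m(\theta)\le G_k+M_k(\theta)$. Lemma~\ref{lm:reduce} gives $V_m(f)\le V_k(f)$.

Let $L=(m-1)/(k-1)$. By \eqref{eq:pair}, $D_m\le LD_k$. If $M_m(\theta)<\infty$, then \eqref{eq:km} and the Cauchy--Schwarz inequality in $\R^2$ give
\[
\langle\theta-u_k,\psi\rangle^2\le\{M_m(\theta)+G_k\}\{2D_m(\psi)-D_k(\psi)\}\le(2L-1)\{M_m(\theta)+G_k\}D_k(\psi).
\]
Consequently,
\[
J_k(\theta)\le2G_k+2M_k(\theta)\le4L\{M_m(\theta)+G_k\}\le4L\{J_m(\theta)-G_m+G_k\}.
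\]
Taking the infimum over $\theta$ and multiplying by $\bz$ gives the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
In this proof, $\|\cdot\|$ is the Euclidean norm. Assumption~\ref{ass} holds because $\bz\le1$ and $q$ has a positive density.

By \citet[Theorem~4.3]{jh}, Gaussian random walk Metropolis is geometrically ergodic if the target density is positive and $C^1$ and satisfies
\[
\lim_{\|x\|\to\infty}\frac{x}{\|x\|}\cdot\nabla\log\pi(x)=-\infty,\qquad\limsup_{\|x\|\to\infty}\frac{x}{\|x\|}\cdot\frac{\nabla\pi(x)}{\|\nabla\pi(x)\|}<0.
\]
Both conditions hold here. A reversible, geometrically ergodic chain has an $L^2$ spectral gap \citep{rr}, so $\sigma^2_\mh$ is finite on $L^2(\pi)$. Part (i) follows from Corollary~\ref{cor:1}(ii).

For part (ii), write $Y_i=x+\varsigma w_i$ with $w_i\sim N(0,I_p)$. Restricting to $x\cdot w_1\le0$ shows that the M--H acceptance probability is at least $\frac12(1+\varsigma^2)^{-p/2}$ at every $x$. By Corollary~\ref{cor:2}, it remains to show that $\gamma(f)<\infty$. The arithmetic--geometric mean inequality gives $1/Z\le\prod_i\alpha_i^{-1/m}$. So $\gamma(f)$ is at most a constant times
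\[
\int f(x)^2\exp\Big[-\frac1{2m}\sum_{i=1}^m\Big\{\|x\|^2-\varsigma\,x\cdot w_i+\Big(m-\frac{\varsigma^2}2\Big)\|w_i\|^2\Big\}\Big]\ud x\,\ud w_1\cdots\ud w_m.
\]
The quadratic form in braces is positive definite when $m>3\varsigma^2/4$, so the integral is finite.

For part (iii), suppose that $\sqrt T\hat f_T$ is tight. Then so is $T^{-1/2}\sum_{n\le T}g(\xi_n)$, where $g=\bz f/Z$. Extend the stationary chain to all integer times, and let $e_n$ be the edge along which it leaves $\xi_n$. The sequence $\dots,e_{n-1},\xi_n,e_n,\dots$ is Markov. Given all the edges, the $\xi_n$ are therefore independent, with laws depending on $(e_{n-1},e_n)$.

Let $(\tilde\xi_n)$ be a conditionally independent copy, and put $\delta_n=g(\xi_n)-g(\tilde\xi_n)$. Then $T^{-1/2}\sum_{n\le T}\delta_n$ is tight. Given the edges and the $|\delta_n|$, the signs of the nonzero $\delta_n$ are independent and uniform. By the Paley--Zygmund inequality, $(\sum_n\delta_n)^2\ge\frac12\sum_n\delta_n^2$ with conditional probability at least $1/12$. So $T^{-1}\sum_{n\le T}\delta_n^2$ is tight. The sequence $(\delta_n)$ is ergodic, being a factor of the product of an ergodic chain and an i.i.d.\ sequence. The ergodic theorem then forces
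\begin{equation}\label{eq:finite}
\E[\Var(g(\xi_1)\mid e_0,e_1)]=\tfrac12\E[\delta_1^2]<\infty.
\end{equation}

We show that \eqref{eq:finite} is false. Given $\bar e_0=(x,y_1)$, the other candidates $Y_2,\dots,Y_m$ are independent with law $q(x,\cdot)$. The candidates are almost surely distinct, so, given them, the event $e_1=\bar e_0$ has probability $P=\alpha_1/\sum_i\alpha_i$. Also $g(\xi_1)=m\bz f(x)P/\alpha_1$. Keeping only this event, we see that the left side of \eqref{eq:finite} is at least
\begin{equation}\label{eq:return}
m^2\bz\int\frac{f(x)^2}{\alpha(x,y_1)}\,\inf_{\zeta\in\R}\E_x[P(P-\zeta)^2\mid Y_1=y_1]\,\pi(\ud x)q(x,\ud y_1).
\end{equation}

Choose a unit vector $w$ at which the homogeneous part of $f$ of highest degree is nonzero. Let $\mathcal B(a)$ be the unit ball centered at $aw$. Take $R$ large, $x\in\mathcal B(R)$ and $y_1\in\mathcal B(3R)$. Then $|f(x)|\ge1$, and $\alpha_i/\alpha_1=\exp\{(\|y_1\|^\ell-\|Y_i\|^\ell)/4\}$. Consider two events.
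\begin{itemize}
\item If $Y_2,\dots,Y_m\in\mathcal B(3R+3)$, then $P\ge3/4$.
\item If $Y_2,\dots,Y_m\in\mathcal B(3R-3)$, then $\exp\{-O(R^{\ell-1})\}\le P\le1/2$.
\end{itemize}
For every $\zeta$, we have $|P-\zeta|\ge1/8$ throughout one of these events. Each of the three balls $\mathcal B(3R)$ and $\mathcal B(3R\pm3)$ has $q(x,\cdot)$-probability $\exp\{-2R^2/\varsigma^2+O(R)\}$. Finally,
\[
\pi(\mathcal B(R))=\exp\{-R^\ell/2+O(R^{\ell-1})\},\qquad\frac1{\alpha(x,y_1)}=\exp\{(3^\ell-1)R^\ell/4+O(R^{\ell-1})\}.
\]
So \eqref{eq:return} is at least
\[
\exp\Big\{\frac{3^\ell-3}4R^\ell-\frac{2m}{\varsigma^2}R^2-O(R^{\ell-1})\Big\}.
\]
As $R\to\infty$, this diverges if $\ell>2$, or if $\ell=2$ and $m<3\varsigma^2/4$. This contradicts \eqref{eq:finite}.
\end{proof}

\end{document}
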